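# Attainable Rate Functions and Constrained Exit Probabilities for Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller chooses the drift of a diffusion with small additive noise during a finite time interval. The dynamics are bounded and Lipschitz in the state, and the control set is compact. The control need only be measurable, and it may depend on the past and on the noise level. We determine all large deviation rate functions which can be produced in this way. Among those lying above a given feasible bound there is a least one. It is given by an explicit formula which combines the value of a differential game with an action integral. For a smooth bounded region, we deduce the exponential order to which other probabilities can be raised while the exit probability is held below an exponentially small level. We also find the exponent of an optimal conditional exit probability.

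## 1. Introduction

Consider the controlled equation in $\mathbb R^n$

$$d\xi=b(\xi(t),y(t))\,dt+\varepsilon^{1/2}dw,\qquad \xi(0)=x,\quad 0\le t\le T. \tag{1.1}$$

Here $w$ is a Brownian motion, $b$ is bounded and Lipschitz in the state, and $y$ takes values in a compact set $Y$. Any nonanticipating control is allowed, and it may change with $\varepsilon$.

Let $\Omega$ be the space of continuous paths starting at $x$, and let $P^\varepsilon$ be the law of $\xi$. Let $J:\Omega\to[0,\infty]$ be lower semicontinuous. We say that the family $P^\varepsilon$ has *upper rate* $J$ if

$$\limsup_{\varepsilon\to0}\varepsilon\log P^\varepsilon(Z)\le-\inf_ZJ\quad\text{for closed }Z\subset\Omega. \tag{1.2}$$

It has *rate function* $J$ if, in addition,

$$\liminf_{\varepsilon\to0}\varepsilon\log P^\varepsilon(O)\ge-\inf_OJ\quad\text{for open }O\subset\Omega. \tag{1.3}$$

Call $J$ *attainable* if it is the rate function for some choice of controls. Our problem is to find all attainable $J$.

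For a fixed feedback with Lipschitz drift, the rate function is that of Freidlin and Wentzell [FW]. Fleming and Tsai [FT] pointed out that this does not suffice for optimization. Optimal feedbacks need not be Lipschitz, and nothing makes the Freidlin–Wentzell limit uniform in the control. They avoided the difficulty for one event, the exit from a region $D$. They proved that the least probability of exit within time $S$, starting from $z$, has exponent $I(z;S)$, the lower value of a differential game.

More is needed when two probabilities matter at once, as in a constrained problem or a conditional probability. The optimal exponents of two events, found separately, do not tell what one control can do for both. A Lagrange multiplier leads to a Bellman equation whose solution changes sign, and the logarithmic transformation is then unavailable.

We shall see that two quantities determine the answer. Let $F(z)$ be the convex hull of $b(z,Y)$. The first is

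$$A_t(\phi)=\frac12\int_t^T\operatorname{dist}\big(\dot\phi(s),F(\phi(s))\big)^2ds. \tag{1.4}$$

This is the cost of following $\phi$ after time $t$ when the controller helps the noise. The second is the value $R_tg(\phi)$ of a game which starts at time $t$ with history $\phi$. The path $\psi$ continues by $\dot\psi=b(\psi,y)+\dot v$. An opponent chooses $v$ to maximize $g(\psi)-\frac12\int_t^T|\dot v|^2ds$, and the controller minimizes. Put

$$g^\sharp(\phi)=\sup_{0\le t\le T}\big[R_tg(\phi)+A_t(\phi)\big]. \tag{1.5}$$

Our main results are Theorems 4.1 and 4.2. Let $g\ge0$ be lower semicontinuous. Some family of controls has upper rate $g$ if and only if $R_0g=0$. Every such family then has upper rate $g^\sharp$, and one of them has rate function $g^\sharp$. Consequently

$$J\text{ is attainable}\iff R_0J=0\ \text{ and }\ J^\sharp=J. \tag{1.6}$$

The following argument suggests (1.5). Upper rate $g$ means, roughly, that $Ee^{g/\varepsilon}$ is not exponentially large. Suppose that $\xi$ follows $\phi$ until time $t$ with probability $\pi$. Whatever is done afterwards, this event contributes at least about $\pi e^{R_tg(\phi)/\varepsilon}$ to the expectation. Hence $\pi$ is at most about $e^{-R_tg(\phi)/\varepsilon}$. The rest of $\phi$ costs at least $A_t(\phi)$.

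The controller opposes the noise in the first estimate and helps it in the second. Nevertheless the resulting bound is sharp, for all $\phi$ at once. The reason is that a departure from $\phi$ can be detected while it is arbitrarily small. The controller helps the noise inside a thin tube and opposes it outside. A lottery with exponentially small weights decides which tube is tried.

Attainable rate functions can be far from the Freidlin–Wentzell form. Let $H(t,z,p)$ be any continuous function, convex in $p$, such that

$$\tfrac12|p|^2+\min_{y}p\cdot b(z,y)\le H(t,z,p)\le\tfrac12|p|^2+\max_{y}p\cdot b(z,y). \tag{1.7}$$

Then the action integral of $H$ is attainable (Theorem 4.3). For example, take $b=y$, $|y|\le1$ and $H=(\frac12|p|^2-|p|)^+$. This gives

$$J(\phi)=\int_0^T\Lambda(\dot\phi)\,dt,\qquad 
\Lambda(u)=\begin{cases}2|u|,&|u|\le1,\\ \frac12(|u|+1)^2,&|u|\ge1.\end{cases} \tag{1.8}$$

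The rate of a slow path is then twice its length.

We return to the exit problem in §5, under the hypotheses of [FT]. Let $\tau$ be the exit time from $D$, and put

$$K(\phi)=\inf_{0\le t<\tau(\phi)\wedge T}\big[I(\phi(t);T-t)-A_t(\phi)\big]. \tag{1.9}$$

Let $0<c<I(x;T)$. Under the constraint $P^\varepsilon(\tau\le T)\le e^{-c/\varepsilon}$, the least attainable rate function is $\max\{A_0,c-K\}$ (Theorem 5.1). The function $K$ also gives the least probability of exit, conditioned on either exiting or ending in an open target set (Theorem 5.2).

Earlier work known to us concerns either one criterion or a prescribed drift. Game limits for one criterion were developed after [FT] in [FS], [DK], [J] and [DM]. Path-dependent problems are treated by Criens and Nendel [CN] and, for a controller who helps the noise, by Criens and Fuchs [CF]. Our Lemmas 3.1 and 3.2 give a limit of this known kind. We prove them because we need conditional and pathwise forms. Upper bounds by a convexified action such as $A_0$ go back to Dupuis, Ellis and Weiss [DEW]. Exact rate functions are known for special irregular drifts, such as those which jump across a hyperplane [BDE], [CS] or oscillate periodically [FSo].

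The device of following a path and switching to a zero-sum strategy after a deviation comes from the theory of Nash equilibria; see [BCR]. The existence of a least rate function resembles that of a least restrictive supervisor in [RW]. For the control of conditioned processes at fixed noise, see [ALL].

Section 2 defines the game and collects elementary estimates. Section 3 compares the game with the diffusion and proves the two basic local estimates. The attainable rate functions are found in §4, and exit problems are treated in §5.

## 2. Preliminary Results

We assume that $Y$ is a compact metric space, that $b$ is continuous on $\mathbb R^n\times Y$, and that

$$|b(z,y)|\le B,\qquad |b(z,y)-b(z',y)|\le B|z-z'|.$$

The letter $C$ denotes constants depending only on $n,B,T$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_s$ for the supremum up to time $s$, and $\operatorname{osc}_\delta\omega=\sup_{|r-s|\le\delta}|\omega(r)-\omega(s)|$.

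An *admissible control* consists of a filtered probability space, a Brownian motion $w$ for its filtration $\mathcal F_t$, and a progressively measurable $Y$-valued process $y$. Let $\mathcal P^\varepsilon$ be the set of laws of the corresponding solutions of (1.1). This set is convex, since one may choose among finitely many controls by a lottery at time $0$.

Let $\mathcal M_t$ be the set of relaxed controls on $[t,T]$. These are measurable families $m_s$ of probability measures on $Y$, with the weak topology of the measures $m_s(dy)\,ds$. The space $\mathcal M_t$ is compact and metrizable, and ordinary controls are dense in it [W]. Write $b(z,m_s)=\int b(z,y)\,m_s(dy)$.

Let $\phi\in\Omega$ and $m\in\mathcal M_t$, and let $\omega$ be continuous on $[t,T]$ with $\omega(t)=0$. Denote by $X_t(\phi,m,\omega)$ the path $\psi$ which equals $\phi$ on $[0,t]$ and satisfies

$$\psi(s)=\phi(t)+\int_t^sb(\psi(r),m_r)\,dr+\omega(s),\qquad s\ge t.$$

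For $t=0$ we write $X(m,\omega)$. The map $X_t$ is jointly continuous. By Gronwall's inequality, for $s\ge t$,

$$\|X_t(\phi,m,\omega)-X_t(\phi',m,\omega')\|_s\le C(\|\phi-\phi'\|_t+\|\omega-\omega'\|_s). \tag{2.1}$$

The *$\delta$-delay* $m'$ of $m$ equals a fixed $y_0\in Y$ on $[t,t+\delta)$, and $m'_s=m_{s-\delta}$ afterwards. We have

$$\|X_t(\phi,m',\omega)-X_t(\phi,m,\omega)\|\le C(\delta+\operatorname{osc}_\delta\omega). \tag{2.2}$$

Indeed, let $\psi=X_t(\phi,m,\omega)$. A shift of the integration variable bounds $|\int_t^s[b(\psi,m')-b(\psi,m)]\,dr|$ by $2B\delta+BT(B\delta+\operatorname{osc}_\delta\omega)$. Gronwall's inequality then gives (2.2).

Let $\mathcal H_t$ be the set of absolutely continuous $v$ on $[t,T]$ with $v(t)=0$ and finite energy

$$\mathcal E(v)=\frac12\int_t^T|\dot v|^2ds.$$

We put $A_t(\phi)=\infty$ unless $\phi$ is absolutely continuous on $[t,T]$. By measurable selection, $A_t(\phi)$ is the minimum of $\mathcal E(v)$ over all representations $\phi=X_t(\phi,m,v)$. A minimizing $v$ satisfies $|\dot v|=\operatorname{dist}(\dot\phi,F(\phi))$ almost everywhere. The sets $\{\mathcal E\le r\}$ are compact in the supremum norm. Hence $A_t$ is lower semicontinuous, and $A_0$ has compact level sets.

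In probabilistic statements $\omega$ denotes the noise $\varepsilon^{1/2}(w-w(t))$, so that $\xi=X_t(\xi,y,\omega)$. We use three standard facts:

$$P(\operatorname{osc}_\delta\omega\ge\rho)\le C\delta^{-1}\exp\big(-\rho^2/(C\delta\varepsilon)\big),\qquad 0<\delta\le T, \tag{2.3}$$

$$P(\|\omega-v\|<\rho)\ge e^{-\mathcal E(v)/\varepsilon}P(\|\omega\|<\rho),\qquad v\in\mathcal H_t, \tag{2.4}$$

$$\limsup_{\varepsilon\to0}\varepsilon\log P\big(\operatorname{dist}(\omega,\{\mathcal E\le r\})\ge\rho\big)\le-r. \tag{2.5}$$

Inequality (2.4) follows from the Cameron–Martin formula and the symmetry of the ball. Inequality (2.5) is Schilder's upper bound [DZ].

**Lemma 2.1.** *(a) If $r<A_t(\phi)$, there is $\rho>0$ such that, for small $\varepsilon$ and all admissible controls,*

$$P(\|\xi-\phi\|<\rho)\le e^{-r/\varepsilon}P(\|\xi-\phi\|_t<\rho).$$

*(b) Let $r>0$, and let an open ball be given about each $\phi\in\Omega$. There are finitely many of these balls whose union has probability at least $1-e^{-r/\varepsilon}$, for small $\varepsilon$ and all $P\in\mathcal P^\varepsilon$.*

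*Proof.* (a) We may assume $r>0$. Take $r<r'<A_t(\phi)$. The path $\phi$ has positive distance from the compact set

$$\{X_t(\phi,m,v):m\in\mathcal M_t,\ \mathcal E(v)\le r'\}.$$

By (2.1), if $\rho$ is small then $\|\xi-\phi\|<\rho$ implies $\operatorname{dist}(\omega,\{\mathcal E\le r'\})\ge\rho$. The latter event is independent of $\mathcal F_t$, and (2.5) applies.

(b) Finitely many of the balls cover a neighborhood of the compact set $\{A_0\le r+1\}$. By (2.1), $\xi$ can lie outside them only if $\omega$ is at least a fixed distance from $\{\mathcal E\le r+1\}$. Apply (2.5). ∎

A *strategy* at time $t$ is a map $\alpha:\mathcal H_t\to\mathcal M_t$ which is nonanticipating in the sense of [EK]. That is, if $v=v'$ on $[t,s]$, then $\alpha[v]=\alpha[v']$ almost everywhere on $[t,s]$. For $g:\Omega\to(-\infty,\infty]$ bounded below, define

$$R_tg(\phi)=\inf_\alpha\sup_{v\in\mathcal H_t}\big\{g(X_t(\phi,\alpha[v],v))-\mathcal E(v)\big\},\qquad R_Tg=g. \tag{2.6}$$

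This depends only on the part of $\phi$ up to time $t$. In particular $R_0g$ is a number. We define $g^\sharp$ by (1.5). The choices $t=T$ and $t=0$ give

$$g^\sharp\ge g,\qquad g^\sharp\ge R_0g+A_0\ge\inf g+A_0. \tag{2.7}$$

**Lemma 2.2.** *Let $g_k$ be bounded Lipschitz functions increasing to $g$. Then $R_tg_k\uparrow R_tg$ and $g_k^\sharp\uparrow g^\sharp$. Moreover $g^\sharp$ is lower semicontinuous and has compact level sets.*

*Proof.* The strategies form a closed subset of the product $\mathcal M_t^{\mathcal H_t}$, which is compact by Tychonoff's theorem. Let $r>\sup_kR_tg_k(\phi)$. The sets

$$\{\alpha:\ g_k(X_t(\phi,\alpha[v],v))\le r+\mathcal E(v)\text{ for all }v\}$$

are nonempty, closed and decreasing in $k$. A strategy in their intersection shows that $R_tg(\phi)\le r$. This gives both limits.

By (2.1), each $R_tg_k$ is Lipschitz. Thus $g^\sharp$ is a supremum of lower semicontinuous functions. Its level sets are compact by (2.7). ∎

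## 3. Strategies and Controlled Diffusions

In this section $g$ is a bounded function on $\Omega$ with Lipschitz constant $L$. We first show that no control of the diffusion does better than the game.

**Lemma 3.1.** *If $r<R_tg(\phi)$, there is $\rho>0$ such that, for small $\varepsilon$ and all admissible controls,*

$$Ee^{g(\xi)/\varepsilon}\ge e^{r/\varepsilon}P(\|\xi-\phi\|_t<\rho).$$

*Proof.* The case $t=T$ is immediate. Otherwise put $M=\sup g-\inf g+1$, $\delta=(T-t)/N$ and $t_k=t+k\delta$.

Consider a game with stages $k=0,\dots,N-1$. At stage $k$ the controller picks a relaxed control $a_k$ on $[t_k,t_{k+1}]$. The opponent then picks a vector $d_k$ with $|d_k|\le(2M\delta)^{1/2}$. Let $a$ be the concatenation of the $a_k$, and let $v^d$ be the polygonal path with increments $d_k$. The payoff is

$$g(X_t(\phi,a,v^d))-\mathcal E(v^d).$$

The action sets are compact and the payoff is continuous. Backward induction therefore gives a value $W$ and Borel optimal rules for both players. Since the opponent may take every $d_k=0$, we have $W\ge\inf g$.

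The controller's optimal rule defines a strategy: apply it to the increments of $v$, projected onto the allowed ball. If $\mathcal E(v)>M$, the payoff in (2.6) is less than $\inf g$. If $\mathcal E(v)\le M$, no projection is needed, $\mathcal E(v^d)\le\mathcal E(v)$, and $\|v-v^d\|\le2(2M\delta)^{1/2}$. Therefore

$$R_tg(\phi)\le W+CL(M\delta)^{1/2}. \tag{3.1}$$

Now take an admissible control $y$, and let $a$ be its $\delta$-delay on $[t,T]$. Let the opponent answer $a$ by its optimal rule. Then $a_k$ and $d_k$ are $\mathcal F_{t_k}$-measurable, and

$$g(X_t(\phi,a,v^d))\ge W+\mathcal E(v^d).$$

In particular $\mathcal E(v^d)\le M$.

Let $Z$ be the event that, on each $[t_k,t_{k+1}]$, the path $\omega-v^d$ stays within $\rho/N$ of its value at $t_k$. Apply (2.4) on each interval, conditionally on $\mathcal F_{t_k}$. For small $\varepsilon$ this gives

$$E\big[1_Z\,e^{\mathcal E(v^d)/\varepsilon}\mid\mathcal F_t\big]\ge2^{-N}.$$

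On $Z\cap\{\|\xi-\phi\|_t<\rho\}$, compare $\xi$ with $X_t(\phi,y,v^d)$ by (2.1), and the latter with $X_t(\phi,a,v^d)$ by (2.2). With (3.1) we obtain

$$g(\xi)\ge R_tg(\phi)+\mathcal E(v^d)-CL\big(\rho+\delta+(M\delta)^{1/2}\big).$$

Choose $N$ large and $\rho$ small, so that the last term is less than $R_tg(\phi)-r$. Taking expectations gives the lemma. ∎

In the other direction, every strategy can be carried out on the diffusion.

**Lemma 3.2.** *Let $\alpha$ be a strategy at time $0$ with $g(X(\alpha[v],v))\le r+\mathcal E(v)$ for all $v$. Let $\rho,M>0$. There are admissible controls, and random elements $v$ of $\mathcal H_0$, such that*

$$P\big(\|v-\omega\|+\|\xi-X(\alpha[v],v)\|\ge\rho\big)\le e^{-M/\varepsilon}\quad\text{for small }\varepsilon, \tag{3.2}$$

$$\limsup_{\varepsilon\to0}\varepsilon\log Ee^{g(\xi)/\varepsilon}\le r+L\rho. \tag{3.3}$$

*Proof.* We may assume $M\ge\sup g-r$. Let $\delta=T/N$ and $t_k=k\delta$. Round each coordinate of $\omega(t_{k+1})-\omega(t_k)$ towards zero to a multiple of $\delta^2$. Let $v$ be the polygonal path with these increments. It takes countably many values, and

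$$\|v-\omega\|\le C(\delta+\operatorname{osc}_\delta\omega).$$

Also $2\mathcal E(v)/\varepsilon$ is at most a chi-square variable with $nN$ degrees of freedom. Hence

$$Ee^{\lambda\mathcal E(v)/\varepsilon}\le(1-\lambda)^{-nN/2},\qquad 0<\lambda<1. \tag{3.4}$$

Let $m'$ be the $\delta$-delay of $\alpha[v]$. Its restriction to $[t_k,t_{k+1}]$ is determined by the first $k$ increments of $v$. It is therefore $\mathcal F_{t_k}$-measurable and has countably many values. Replace each value by an ordinary control $y$ such that

$$\Big|\int_{t_k}^{t_{k+1}}[b(z,y(s))-b(z,m'_s)]\,ds\Big|\le\delta^2\quad\text{whenever }|z-x|\le BT+N.$$

This defines an admissible control.

If $\operatorname{osc}_\delta\omega\le1$, the path $X(m',\omega)$ stays in the indicated ball. Freeze it at the times $t_k$ and use Gronwall's inequality. This gives $\|\xi-X(m',\omega)\|\le C(\delta+\operatorname{osc}_\delta\omega)$. By (2.1) and (2.2), a bound of the same form holds for $\|\xi-X(\alpha[v],v)\|$. For $N$ large, (3.2) now follows from (2.3).

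The event in (3.2) contributes at most $e^{r/\varepsilon}$ to $Ee^{g(\xi)/\varepsilon}$. Outside that event,

$$g(\xi)-r-L\rho\le\min\{\mathcal E(v),M\}\le\lambda\mathcal E(v)+(1-\lambda)M.$$

Use (3.4), let $\varepsilon\to0$, and then let $\lambda\to1$. This proves (3.3). ∎

Lemmas 3.1 and 3.2 give

$$\lim_{\varepsilon\to0}\varepsilon\log\inf_{P\in\mathcal P^\varepsilon}Ee^{g/\varepsilon}=R_0g. \tag{3.5}$$

The next two lemmas compare, for a single control, the probability of a small ball with $Ee^{g/\varepsilon}$.

**Lemma 3.3.** *If $r<g^\sharp(\phi)$, there is $\rho>0$ such that, for small $\varepsilon$ and all $P\in\mathcal P^\varepsilon$,*

$$P(\|\xi-\phi\|<\rho)\le e^{-r/\varepsilon}Ee^{g/\varepsilon}.$$

*Proof.* For some $t$ we can write $r=r_1+r_2$ with $r_1<A_t(\phi)$ and $r_2<R_tg(\phi)$. Apply Lemma 2.1(a) with $r_1$ and Lemma 3.1 with $r_2$. The proofs of both apply to all sufficiently small $\rho$. ∎

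**Lemma 3.4.** *Let $A_0(\phi)<\infty$ and $0<\eta<1$. For small $\varepsilon$ there is $P\in\mathcal P^\varepsilon$ such that both*

$$P(\|\xi-\phi\|<\eta)\ge(1-\eta)e^{-A_0(\phi)/\varepsilon}, \tag{3.6}$$

$$\varepsilon\log Ee^{g/\varepsilon}\le g^\sharp(\phi)-A_0(\phi)+\eta. \tag{3.7}$$

*Proof.* Write $\phi=X(m^*,v^*)$ with $|\dot v^*|=\operatorname{dist}(\dot\phi,F(\phi))$. Choose $p\in C^1([0,T];\mathbb R^n)$ with $\frac12\int_0^T|p-\dot v^*|^2\le\eta/4$. For each $t<T$ fix a strategy $\alpha_t$ which is within $\eta/4$ of optimal for $R_tg(\phi)$. Below, $C'$ denotes constants which may also depend on $p$ and $L$.

Let $\rho>0$. For $v\in\mathcal H_0$, let $\theta$ be the first time at which $|v-v^*|=\rho$, with $\theta=T$ if there is none. Let $v'=v-v(\theta)$ on $[\theta,T]$. Define

$$\alpha[v]=m^*\ \text{ on }[0,\theta],\qquad \alpha[v]=\alpha_\theta[v']\ \text{ on }(\theta,T].$$

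This is a strategy. Indeed, if two paths agree on $[0,s]$, their switching times either coincide or are both at least $s$.

We estimate the energy spent before $\theta$. Since $\frac12|\dot v|^2\ge p\cdot\dot v-\frac12|p|^2$,

$$\frac12\int_0^\theta|\dot v|^2\ge\frac12\int_0^\theta|\dot v^*|^2-\frac12\int_0^\theta|p-\dot v^*|^2+\int_0^\theta p\cdot(\dot v-\dot v^*).$$

Integrate the last term by parts and use $\|v-v^*\|_\theta\le\rho$. We get

$$\frac12\int_0^\theta|\dot v|^2\ge A_0(\phi)-A_\theta(\phi)-\eta/4-C'\rho. \tag{3.8}$$

Let $\psi=X(\alpha[v],v)$. By (2.1), $\|\psi-\phi\|_\theta\le C\rho$. A second use of (2.1) shows that $\psi$ is within $C\rho$ of $X_\theta(\phi,\alpha_\theta[v'],v')$. Therefore

$$g(\psi)\le R_\theta g(\phi)+\frac12\int_\theta^T|\dot v|^2+\eta/4+C'\rho. \tag{3.9}$$

This holds also when $\theta=T$. By (3.8) and (3.9), for every $v$,

$$g(X(\alpha[v],v))-\mathcal E(v)\le g^\sharp(\phi)-A_0(\phi)+\eta/2+C'\rho.$$

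Apply Lemma 3.2 to $\alpha$, with $\rho/2$ in place of $\rho$ and with $M>A_0(\phi)$. If $\rho$ is small, (3.3) gives (3.7).

Suppose that $\|\omega-v^*\|<\rho/2$ and that the event in (3.2) does not occur. Then $\|v-v^*\|<\rho$, so that $\alpha[v]=m^*$ and $\|\xi-\phi\|\le C\rho<\eta$. By (2.4) and (3.2), this happens with probability at least $(1-o(1))e^{-A_0(\phi)/\varepsilon}$. This proves (3.6). ∎

## 4. Main Results

Only the assumptions of §2 are used in this section.

**Theorem 4.1.** *Let $g:\Omega\to[0,\infty]$ be lower semicontinuous.*

*(a) If a family $P^\varepsilon\in\mathcal P^\varepsilon$ has upper rate $g$, then $R_0g=0$ and the family has upper rate $g^\sharp$. The same is true along any sequence $\varepsilon\to0$.*

*(b) If $R_0g=0$, some family $P^\varepsilon\in\mathcal P^\varepsilon$ has rate function $g^\sharp$.*

*Proof.* Choose bounded Lipschitz functions $g_k\ge0$ increasing to $g$.

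(a) Apply (1.2) to the closed sets $\{g_k\ge j\eta\}$, $j=0,1,\dots$, and let $\eta\to0$. This gives

$$\limsup_{\varepsilon\to0}\varepsilon\log E^\varepsilon e^{g_k/\varepsilon}\le0\quad\text{for each }k. \tag{4.1}$$

The rest of the argument uses only (4.1). By (3.5), $R_0g_k\le0$. Hence $R_0g=0$ by Lemma 2.2 and the fact that $g\ge0$.

Let $Z$ be closed and $r<\inf_Zg^\sharp$. If $\phi\in Z$, then $g_k^\sharp(\phi)>r$ for some $k$. By Lemma 3.3 and (4.1), some ball about $\phi$ has probability at most $e^{-(r-o(1))/\varepsilon}$. If $\phi\notin Z$, take a ball which misses $Z$. Lemma 2.1(b) now gives $\limsup\varepsilon\log P^\varepsilon(Z)\le-r$.

(b) Choose countably many paths $\phi_j$ such that the points $(\phi_j,g^\sharp(\phi_j))$ are dense in the graph of $g^\sharp$ over $\{g^\sharp<\infty\}$. Fix $k\ge2$. For $1\le j\le k$, let $P_j$ be given by Lemma 3.4 for $g_k$, $\phi_j$ and $\eta=1/k$. By (3.5), for small $\varepsilon$ there is also $P_0$ with $E_0e^{g_k/\varepsilon}\le e^{1/(k\varepsilon)}$.

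Mix these laws with the weights

$$\pi_j=\frac1k\exp\Big(-\frac{g^\sharp(\phi_j)-A_0(\phi_j)}{\varepsilon}\Big),\qquad \pi_0=1-\sum_{j\ge1}\pi_j.$$

By (2.7), $\pi_j\le1/k$ for $j\ge1$, so $\pi_0\ge0$. Since $g_k^\sharp\le g^\sharp$, there is $\varepsilon_k>0$ such that for $\varepsilon\le\varepsilon_k$ the mixture satisfies

$$Ee^{g_k/\varepsilon}\le2e^{1/(k\varepsilon)},\qquad P(\|\xi-\phi_j\|<1/k)\ge\frac1{2k}e^{-g^\sharp(\phi_j)/\varepsilon}\quad(j\le k). \tag{4.2}$$

We may take $\varepsilon_k$ decreasing and at most $1/k$. Let $P^\varepsilon$ be the $k$th mixture when $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$.

The first inequality in (4.2) implies (4.1), because the $g_k$ increase. By the proof of (a), the family has upper rate $g^\sharp$. Since $\varepsilon\log k\to0$, the second inequality gives

$$\liminf_{\varepsilon\to0}\varepsilon\log P^\varepsilon(O)\ge-g^\sharp(\phi_j)$$

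for every open $O$ containing $\phi_j$. By the choice of the $\phi_j$, this is (1.3). ∎

For $J:\Omega\to[0,\infty]$, let

$$J_t(\phi)=\inf\{J(\psi):\psi=\phi\text{ on }[0,t]\}.$$

If $J$ is the rate function of the whole path, $J_t$ is that of its part up to time $t$.

**Theorem 4.2.** *For lower semicontinuous $J:\Omega\to[0,\infty]$, the following are equivalent.*

*(i) $J$ is attainable.*

*(ii) $J$ is the rate function of laws $P^\varepsilon\in\mathcal P^\varepsilon$ along some sequence $\varepsilon\to0$.*

*(iii) $R_0J=0$ and $J^\sharp=J$.*

*(iv) $\inf J=0$, and for every $t$ one has $R_tJ=J_t$ and $J\ge J_t+A_t$.*

*Moreover, if $g\ge0$ is lower semicontinuous and $R_0g=0$, then $g^\sharp$ is the least attainable rate function above $g$.*

*Proof.* Clearly (i) implies (ii). Assume (ii). By Theorem 4.1(a), $R_0J=0$ and the sequence has upper rate $J^\sharp$. Compare this with (1.3) on balls shrinking to $\phi$. Since $J^\sharp$ is lower semicontinuous, we get $J^\sharp(\phi)\le J(\phi)$. With (2.7), this gives (iii). Theorem 4.1(b) shows that (iii) implies (i).

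The choice $v=0$ in (2.6) always gives $R_tJ\ge J_t$. Assume (iii). For every $\psi$ which agrees with $\phi$ up to time $t$,

$$J(\psi)\ge R_tJ(\phi)+A_t(\psi).$$

Hence $J_t\ge R_tJ$, and (iv) follows. Conversely, (iv) gives $R_0J=0$ and $J^\sharp\le J$, and hence (iii).

Finally, $g^\sharp$ is attainable by Theorem 4.1(b). If $J\ge g$ is attainable, then $J=J^\sharp\ge g^\sharp$. ∎

By (2.3) and the bound on $b$, every sequence of controlled laws with $\varepsilon\to0$ is exponentially tight. It therefore has a subsequence with a rate function [P]. Theorem 4.2 thus describes every large deviation limit of (1.1).

We next consider integral rate functions.

**Theorem 4.3.** *Let $H(t,z,p)$ be continuous and convex in $p$, and let*

$$\Lambda(t,z,u)=\sup_p[p\cdot u-H(t,z,p)].$$

*Put $J(\phi)=\int_0^T\Lambda(t,\phi,\dot\phi)\,dt$ for absolutely continuous $\phi$, and $J(\phi)=\infty$ otherwise. If (1.7) holds, then $J$ is attainable. If $b$ and $H$ do not depend on $(t,z)$, then (1.7) is also necessary.*

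*Proof.* The upper bound in (1.7) gives $\Lambda(t,z,u)\ge\frac12\operatorname{dist}(u,F(z))^2$. For $\dot\psi\in L^2$ we have the usual duality formula

$$\int_t^T\Lambda(s,\psi,\dot\psi)\,ds=\sup_{p(\cdot)\text{ continuous}}\int_t^T[p\cdot\dot\psi-H(s,\psi,p)]\,ds. \tag{4.3}$$

These two facts show that $J$ is lower semicontinuous. By the minimax theorem and the lower bound in (1.7),

$$\min_{f\in F(z)}\Lambda(s,z,f+u)=\sup_p\Big[p\cdot u+\min_{f\in F(z)}p\cdot f-H(s,z,p)\Big]\le\tfrac12|u|^2. \tag{4.4}$$

Fix $t<T$ and $\phi$, and divide $[t,T]$ into $N$ equal intervals. Define a strategy $\alpha^N$, with resulting path $\psi^N$, one interval at a time. On $[t_k,t_{k+1})$, use (4.4) to select $m_s$ as a Borel function of $\dot v(s)$ such that

$$\Lambda\big(t_k,\psi^N(t_k),\,b(\psi^N(t_k),m_s)+\dot v(s)\big)\le\tfrac12|\dot v(s)|^2.$$

Let $\alpha$ be a cluster point of the $\alpha^N$ in the compact space of strategies. For fixed $v$, a subsequence of $\alpha^N[v]$ converges to $\alpha[v]$. Along it, $\psi^N$ tends uniformly to $\psi=X_t(\phi,\alpha[v],v)$. The velocities $b(\psi^N(t_k),m_s)+\dot v(s)$ tend weakly in $L^2$ to $\dot\psi$.

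Thus every integral on the right of (4.3) is at most $\mathcal E(v)$. It follows that

$$R_tJ(\phi)\le\int_0^t\Lambda(s,\phi,\dot\phi)\,ds$$

for absolutely continuous $\phi$. Hence $R_0J=0$ and $R_tJ+A_t\le J$. Theorem 4.2 applies.

For the converse, Varadhan's lemma [DZ] gives

$$\lim_{\varepsilon\to0}\varepsilon\log E^\varepsilon e^{p\cdot(\xi(T)-x)/\varepsilon}=TH(p).$$

Its moment condition holds because $b$ is bounded. Bounding $p\cdot b$ by its minimum and maximum in (1.1) gives (1.7). ∎

The same local estimates handle ratios and differences. Suppose that $g$ and $h$ below depend only on $\phi(T)$. Then $u^\varepsilon$ is the value of a standard stochastic control problem whose terminal reward may change sign.

**Theorem 4.4.** *Let $g,h$ be bounded Lipschitz functions on $\Omega$. Put*

$$\kappa=\max_\Omega(h-g^\sharp),\qquad u^\varepsilon=\sup_{P\in\mathcal P^\varepsilon}E\big[e^{h/\varepsilon}-e^{g/\varepsilon}\big].$$

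*(a) $\displaystyle\lim_{\varepsilon\to0}\varepsilon\log\sup_{P\in\mathcal P^\varepsilon}\frac{Ee^{h/\varepsilon}}{Ee^{g/\varepsilon}}=\kappa$.*

*(b) If $\kappa<0$, then $u^\varepsilon<0$ for small $\varepsilon$, and $\varepsilon\log(-u^\varepsilon)\to R_0g$.*

*(c) If $\kappa>0$, then $u^\varepsilon>0$ for small $\varepsilon$, and*

$$\sup_{\{h>g^\sharp\}}(h-A_0)\le\liminf_{\varepsilon\to0}\varepsilon\log u^\varepsilon\le\limsup_{\varepsilon\to0}\varepsilon\log u^\varepsilon\le\max_{\{h\ge g^\sharp\}}(h-A_0).$$

*When $g$ is replaced by $g+c$, the two bounds agree for all but countably many $c<\kappa$.*

*Proof.* The lower bounds in (a) and (c) follow from Lemma 3.4. In (c), note that if $h(\phi)>g^\sharp(\phi)$ and $\eta$ is small, the law in that lemma makes $Ee^{g/\varepsilon}$ exponentially smaller than $Ee^{h/\varepsilon}$.

For the upper bounds, fix $\eta>0$. By Lemma 3.3, each $\phi$ has a ball on which the integral of $e^{h/\varepsilon}$ is at most $e^{(\kappa+\eta)/\varepsilon}Ee^{g/\varepsilon}$. Apply Lemma 2.1(b) with $r$ large. The uncovered part is negligible because $g$ and $h$ are bounded. This proves (a). Part (b) follows from (a) and (3.5).

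For (c), let $a$ be the maximum on the right, and choose the balls as follows. If $h(\phi)<g^\sharp(\phi)$, Lemma 3.3 gives a ball whose contribution to $Ee^{h/\varepsilon}$ is $o(Ee^{g/\varepsilon})$, uniformly in $P$. Otherwise Lemma 2.1(a), with $t=0$, gives a ball whose contribution is at most $e^{(a+\eta)/\varepsilon}$. By Lemma 2.1(b), for small $\varepsilon$ and all $P$,

$$Ee^{h/\varepsilon}\le Ee^{g/\varepsilon}+e^{(a+2\eta)/\varepsilon}.$$

This gives the upper bound.

Finally, $(g+c)^\sharp=g^\sharp+c$. The upper bound is therefore a monotone function of $c$, and the lower bound is its right limit. ∎

**Remark 1.** The lottery in Theorem 4.1(b) can be drawn from the noise. Use $y_0$ on $[0,\varepsilon]$, and choose the index from $w(\varepsilon)$. Then run the chosen control on the later increments of $w$. This changes the path by at most $C(\varepsilon+\operatorname{osc}_\varepsilon\omega)$, with the oscillation taken over $[0,T+\varepsilon]$. By (2.3), the rate function is unchanged.

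**Remark 2.** Dependence on the past cannot be removed. Let $b=y$, $|y|\le1$, and suppose that Borel feedbacks $y^\varepsilon(t,z)$ gave the rate function (1.8). For Lipschitz $\phi$, the law of $\phi+\omega$ concentrates at $\phi$. Girsanov's formula and the entropy inequality then give

$$J(\phi)\le\liminf_{\varepsilon\to0}\frac12E\int_0^T|\dot\phi-y^\varepsilon(t,\phi+\omega)|^2dt.$$

Let $\Delta$ be the triangular wave with slopes $\pm1$ and range $[0,a]$, where $a<T$. Let $\sigma$ be uniform over one period, and put

$$\phi_\sigma(t)=x+\min\{t,\Delta(t+\sigma)\}e_1.$$

For $t>a$, the velocity has mean zero and is independent of the position. Averaging over $\sigma$ and using Fatou's lemma, the mean of $J(\phi_\sigma)$ is at most $T+a$. But (1.8) gives $J(\phi_\sigma)=2T$, a contradiction.

## 5. Constrained and Conditional Exit Problems

We now add the hypotheses of [FT]. The set $D$ is bounded and open with $C^3$ boundary, $x\in D$, $Y$ lies in a Euclidean space, and $b$ is of class $C^1$. Let $\tau(\phi)$ be the first time at which $\phi\notin D$, with $\tau=\infty$ if there is none.

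Let $q^\varepsilon(z;S)$ be the least probability of exit by time $S$, starting from $z\in D$. It is the same for Borel feedbacks and for admissible controls; see [FT, §2]. We use two results of that paper.

- By [FT, Theorem 4.1], $-\varepsilon\log q^\varepsilon(z;S)\to I(z;S)<\infty$.
- By [FT, Corollary 4.1], with the constant computed in the proof of Lemma 4.1 there, $I(z;S)$ is locally Lipschitz in $S>0$, uniformly in $z$.

Let $d$ be the signed distance to $\partial D$, positive in $D$. For $\eta\ge0$, let $O_\eta$ be the open set of paths along which $\min d<\eta$. For the game of §2 with initial state $z$ and horizon $S$, put

$$G_\eta(z;S)=\sup_\alpha\inf\{\mathcal E(v):X(\alpha[v],v)\in O_\eta\}.$$

Let $c\ge0$. If $t<T$ and $d(\phi)\ge\eta$ on $[0,t]$, then (2.6) gives

$$R_t(c1_{O_\eta})(\phi)=\big(c-G_\eta(\phi(t);T-t)\big)^+. \tag{5.1}$$

Since $|b|\le B$, we also have

$$G_\eta(z;S)\ge\big((d(z)-\eta-BS)^+\big)^2/(2S). \tag{5.2}$$

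**Lemma 5.1.** *For $z\in D$ and $S>0$, $G_0(z;S)=I(z;S)$. For small $\eta>0$, uniformly in $z$ and $S$,*

$$G_\eta(z;S)\ge I(z;S+\eta)-C\eta.$$

*Proof.* Controls which minimize the exit probability have upper rate $I(z;S)1_{O_0}$. By Theorem 4.1(a) and (5.1), $I\le G_0$. For $\eta>0$, the exit event is a closed subset of $O_\eta$. Theorem 4.1(b), applied to $c1_{O_\eta}$ for finite $c\le G_\eta$, gives $G_\eta\le I$.

Next let $z'\in\overline D$, and suppose that $d(z')$ and $h>0$ are small. Let $\nu$ be the outward normal at the boundary point $z_0$ nearest to $z'$. Starting from $z'$, let the opponent use

$$\dot v=(B+1+2d(z')/h)\,\nu$$

for time $h$. Whatever the control, the endpoint $z''$ satisfies

$$(z''-z_0)\cdot\nu\ge d(z')+h,\qquad |z''-z_0|\le C(d(z')+h).$$

By the exterior ball property, $z''\notin\overline D$. The energy spent is at most

$$C\big(h+d(z')^2/h\big). \tag{5.3}$$

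Use this continuation, with $h=\eta$, at a time when $d<\eta$. We obtain

$$I(z;S+\eta)\le G_0(z;S+\eta)\le G_\eta(z;S)+C\eta\le I(z;S)+C\eta.$$

Both assertions follow, since $I$ is continuous in $S$. ∎

Recall the function $K$ from (1.9). For $c>0$ put

$$J_c=\max\{A_0,\ c-K\}. \tag{5.4}$$

Suppose that $A_0(\phi)<\infty$ and $\tau=\tau(\phi)\le T$. Then $d(\phi(t))^2\le(\tau-t)\int_t^\tau|\dot\phi|^2$. By (5.3) with $h=\tau-t$, we have $I(\phi(t);T-t)\to0$ as $t\uparrow\tau$. Hence

$$K(\phi)\le-A_\tau(\phi)\quad\text{if }\tau\le T. \tag{5.5}$$

**Lemma 5.2.** *One has $(c1_{O_0})^\sharp=J_c$, and $(c1_{O_\eta})^\sharp\downarrow J_c$ pointwise as $\eta\downarrow0$.*

*Proof.* By (5.1) and Lemma 5.1,

$$J_c\le(c1_{O_0})^\sharp\le(c1_{O_\eta})^\sharp.$$

Let $A_0(\phi)<\infty$, and put $\theta=\tau\wedge T$. Fix a small $h>0$. We bound $R_t(c1_{O_\eta})(\phi)+A_t(\phi)$ for small $\eta$ in three cases.

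If $t\le\theta-h$, it is at most $J_c(\phi)+C_h\eta$. This follows from (5.1), Lemma 5.1 and the Lipschitz property of $I$.

If $t>\theta-h$ and $\tau\le T$, it is at most $c+A_{\tau-h}(\phi)$. As $h\to0$ this tends to $c+A_\tau(\phi)$, which is at most $J_c(\phi)$ by (5.5).

If $t>\theta-h$ and $\tau>T$, then $d(\phi)$ is bounded away from zero. By (5.2), $R_t(c1_{O_\eta})(\phi)=0$ when $h$ is small. The sum is then at most $A_0(\phi)$.

Let $\eta\to0$ and then $h\to0$. ∎

**Lemma 5.3.** *(a) If $r>K(\phi)$, there is $\rho>0$ such that, for small $\varepsilon$ and all $P\in\mathcal P^\varepsilon$,*

$$P(\|\xi-\phi\|<\rho)\le e^{r/\varepsilon}P(\tau\le T).$$

*(b) Let $A_0(\phi)<\infty$ and $0<\eta<1$. For small $\varepsilon$, some $P\in\mathcal P^\varepsilon$ satisfies (3.6) and*

$$P(\tau\le T)\le e^{-(K(\phi)+A_0(\phi)-\eta)/\varepsilon}.$$

*Proof.* Fix $c>I(x;T)$. The term $t=0$ in (1.9) shows that $J_c=c-K$.

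(a) By Lemmas 2.2 and 5.2, there is a Lipschitz function $g$ with $0\le g\le c1_{O_0}$ and $g^\sharp(\phi)>c-r$. Since $P(\tau\le T)\ge q^\varepsilon(x;T)\ge e^{-c/\varepsilon}$ for small $\varepsilon$,

$$Ee^{g/\varepsilon}\le2e^{c/\varepsilon}P(\tau\le T).$$

Now apply Lemma 3.3 with a number between $c-r$ and $g^\sharp(\phi)$.

(b) For $\gamma>0$, take a Lipschitz function $g$ with $c1_{\{\tau\le T\}}\le g\le c1_{O_\gamma}$. By Lemma 5.2, $g^\sharp(\phi)\le c-K(\phi)+\eta/2$ if $\gamma$ is small. Apply Lemma 3.4 with $\eta/2$, and use $P(\tau\le T)\le e^{-c/\varepsilon}Ee^{g/\varepsilon}$. ∎

Let $\mathcal P^\varepsilon_c$ be the set of $P\in\mathcal P^\varepsilon$ with $P(\tau\le T)\le e^{-c/\varepsilon}$. The zeros of $J_c$ are the solutions of $\dot\phi\in F(\phi)$ which stay in $D$ and satisfy the state constraint

$$I(\phi(t);T-t)\ge c,\qquad 0\le t<T.$$

**Theorem 5.1.** *Assume the hypotheses of this section, and let $0<c<I(x;T)$.*

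*(a) Every family $P^\varepsilon\in\mathcal P_c^\varepsilon$ has upper rate $J_c$. Some such family, defined for small $\varepsilon$, has rate function $J_c$.*

*(b) Let $f$ be bounded and continuous on $\Omega$, and put $V(c)=\min\{f(\phi):J_c(\phi)=0\}$. All limit points of $\inf_{\mathcal P_c^\varepsilon}Ef$ as $\varepsilon\to0$ lie in $[V(c),V(c+)]$. In particular, the limit is $V(c)$ for all but countably many $c$.*

*Proof.* (a) Such a family has upper rate $c1_{O_0}$. By Theorem 4.1(a) and Lemma 5.2, it has upper rate $J_c$.

For the second assertion, repeat the construction in Theorem 4.1(b) with $J_c$ in place of $g^\sharp$. Take $P_j$ from Lemma 5.3(b) with $\eta=1/k$, and use the weights

$$\pi_j=\frac1{2k}\exp\Big(-\frac{J_c(\phi_j)-A_0(\phi_j)+1/k}{\varepsilon}\Big).$$

Since $J_c+K\ge c$, these laws together contribute at most $\frac12e^{-c/\varepsilon}$ to the exit probability. Since $c<I(x;T)$, we can choose $P_0$ with $P_0(\tau\le T)\le\frac12e^{-c/\varepsilon}$. Thus the mixture lies in $\mathcal P_c^\varepsilon$. The lower bound (1.3) follows as before.

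(b) By (a), the set $\{J_c=0\}$ is nonempty and compact, and every family in $\mathcal P_c^\varepsilon$ concentrates near it. This gives the lower bound.

Let $c<c'<I(x;T)$ and $J_{c'}(\phi)=0$. For small $\eta<c'-c$, Lemma 5.3(b) gives laws in $\mathcal P_c^\varepsilon$ with $P(\|\xi-\phi\|<\eta)\ge1-\eta$. Letting $\eta\to0$ and $c'\downarrow c$ gives the upper bound. The last assertion holds because $V$ is monotone. ∎

For the last result, regard exit as failure, and ending in a set $U$ without exit as success. Suppose the trial is repeated with the same control until one of these occurs. The chance that failure comes first is the conditional probability below.

**Theorem 5.2.** *Assume the hypotheses of this section. For every nonempty open set $U\subset\mathbb R^n$,*

$$\lim_{\varepsilon\to0}-\varepsilon\log\inf_{P\in\mathcal P^\varepsilon}P\big(\tau\le T\ \big|\ \tau\le T\text{ or }\xi(T)\in U\big)=\max\Big\{0,\ \sup_{\phi(T)\in U}K(\phi)\Big\}.$$

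*Proof.* Put $\Theta(P)=P(\xi(T)\in U)/P(\tau\le T)$. The conditional probability lies between $1/(1+\Theta)$ and $1/\max\{1,\Theta\}$. Lemma 5.3(b) gives

$$\liminf_{\varepsilon\to0}\varepsilon\log\sup_P\Theta(P)\ge\sup_{\phi(T)\in U}K(\phi).$$

Lemmas 5.3(a) and 2.1(b), together with $P(\tau\le T)\ge q^\varepsilon(x;T)$, give

$$\limsup_{\varepsilon\to0}\varepsilon\log\sup_P\Theta(P)\le\sup_{\phi(T)\in\overline U}K(\phi).$$

It remains to approximate a path with $\phi(T)\in\overline U$ and $K(\phi)>0$. Such a path has $A_0(\phi)<\infty$, and by (5.5) it stays in $D$. Let

$$\phi^\zeta(t)=\phi(t)+h^{-1}(t-T+h)^+\zeta.$$

By (5.2), we can fix $h$ so small that times $t>T-h$ do not affect the infimum defining $K(\phi^\zeta)$, for all small $\zeta$. Before time $T-h$ the path is unchanged. Also $A_t(\phi^\zeta)\to A_t(\phi)$ uniformly in $t$ as $\zeta\to0$. Thus $K(\phi^\zeta)\to K(\phi)$. Let $\zeta\to0$ with $\phi(T)+\zeta\in U$. ∎

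**Concluding remarks.** By Remark 2, the feedbacks $y^\varepsilon(t,z)$ of [FT] produce in general only some of the attainable rate functions on path space. We have not characterized this smaller class. When each $b(z,Y)$ is convex, Gyöngy's theorem [G] shows that such feedbacks reproduce all one-time distributions of any admissible control. The rate functions of $\xi(t)$ are then the same for the two classes.

The horizon has been finite throughout. It would be interesting to know when (1.9), with $I$ replaced by its limit as $T\to\infty$, governs the optimal choice of exit place without a time limit. We have also left open the case in which the control acts on the noise coefficient.
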